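# The effective sample size in the estimation of a time–dependent density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent samples of size $n$ are observed at $N$ equidistant time points. The underlying density stays in a known convex class and is Hölder continuous in time, with exponent $p\in(0,1]$ and with respect to the $L_1$–norm. For compactly supported Hölder densities, Bott, Felber and Kohler showed that the $Nhn$ observations in a time window of length $h\ge 1/N$ are, up to a bias of order $h^p$, as useful as an i.i.d. sample of this size. We determine how far this extends. For every convex class the minimax $L_1$–risk at a given time is at most a constant times the sum of $h^p$ and the i.i.d. minimax risk at the sample size
$$Nhn\cdot\min\{1,\;N^p(Nh)^{-1/(n+1)}\}.$$
We construct classes which show that, uniformly over convex classes, the order of this sample size cannot be increased when $h\to0$ and $Nnh^{2p+1}\ge1$. For fixed $n$, the full sample size $Nhn$ is available for every convex class if and only if $p\ge 1/(n+1)$. It is available for all $p$ and $n$ if the class is fixed and its i.i.d. risk at sample size $m$ is $O((\log m)^{-2/p})$.

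*AMS classification:* Primary 62G07; secondary 62C20.

*Key words and phrases:* Convex class, density estimation, effective sample size, $L_1$–error, minimax lower bound, time–dependent density.

## 1 Introduction

Consider a real–valued process $(X_t)_{t\in[0,1]}$ whose marginal at time $t$ has a Lebesgue density $f(\cdot,t)$. At each time point $t_k=k/N$ $(k=1,\dots,N)$ we observe a sample
$$X_1^{(t_k)},\dots,X_n^{(t_k)} \tag{1}$$
from $f(\cdot,t_k)$, and all $Nn$ observations are independent. The goal is to recover $f(\cdot,t)$ at a given time $t$ with a small $L_1$–error, that is, to estimate the distribution of $X_t$ in total variation.

Bott, Felber and Kohler (2014) average kernel density estimates over the time points within distance $h\ge1/N$ of $t$. Suppose that the densities have a common compact support and are Hölder continuous with exponent $r\le1$ in $x$ and $p\le1$ in $t$. With the best spatial bandwidth, their Theorem 2 gives
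$$\mathbf E\int|f_N(x,t)-f(x,t)|\,dx=O\left((Nhn)^{-r/(2r+1)}+h^p\right). \tag{2}$$
The first term is the minimax rate for an i.i.d. sample of size $Nhn$ (cf. Devroye and Györfi (1985)). So, apart from the bias $h^p$, nothing is lost because the observations in the window have different distributions. We ask how far this statement can be extended beyond Hölder classes.

Write $\|g\|=\int|g|$. By an estimate we mean a density which depends measurably on the data and possibly on auxiliary randomization. For a convex class $\mathcal F$ of densities and real $m\ge0$, let
$$R(m)=R(\mathcal F,m)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|$$
be the minimax risk for an i.i.d. sample of size $\lfloor m\rfloor$. For $p\in(0,1]$ and $C>0$, let $\mathcal F_{p,C}$ be the set of all $f$ with
$$f(\cdot,t)\in\mathcal F\quad\text{and}\quad\|f(\cdot,s)-f(\cdot,t)\|\le C|s-t|^p\qquad(s,t\in[0,1]). \tag{3}$$
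Theorems 1, 4 and 5 of Bott, Felber and Kohler (2014) also measure smoothness in time by the $L_1$–norm. The minimax risk for the data (1) is
$$\rho_{N,n}(\mathcal F,t)=\inf_{\hat f}\sup_{f\in\mathcal F_{p,C}}\mathbf E\|\hat f-f(\cdot,t)\|,$$
and the general form of (2) would be
$$\rho_{N,n}(\mathcal F,t)\le \text{const}\cdot\left(R(Nhn)+h^p\right)\qquad(1/N\le h\le1). \tag{4}$$

This is plausible, since the average of the densities in the window belongs to $\mathcal F$ and is within $Ch^p$ of $f(\cdot,t)$. Nevertheless (4) is false in general. We show that $Nhn$ has to be replaced by the *effective sample size*
$$m_{N,n}(h)=Nhn\cdot\min\left\{1,\;\frac{N^p}{(Nh)^{1/(n+1)}}\right\}. \tag{5}$$
With this change the bound holds for every convex class, and examples show that (5) has the best possible order for such a bound (Theorems 1 and 2, the latter for $Nnh^{2p+1}\ge1$). For fixed $n$, (4) holds for all convex classes exactly when $p\ge1/(n+1)$ (Corollary 1).

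The source of (5) is a birthday problem. By (3), a mass of order $N^{-p}$ may be specific to a single time point. Among $m$ independent draws from the average over $Nh$ time points, about $mN^{-p}$ come from these specific parts. Once $mN^{-p}$ exceeds $(Nh)^{n/(n+1)}$, some $n+1$ of them belong to the same time point. This never happens in the data (1). We construct a convex class in which such coincidences reveal the density, and we prove that they are the only obstruction.

In the earlier minimax results known to us the full sample size appears. Mazzetto and Upfal (2023) show this for discrete distributions in total variation and for smooth densities in $L_2$, with one observation per time step. Their work extends that of Barve and Long (1997), and Mazzetto (2024) treats unknown drift. Li, Neykov and Balakrishnan (2022) obtain the minimax rate for Hölder conditional densities under (3), with a random design and an integrated loss. For i.i.d. data, convex classes of bounded densities are studied in $L_2$ by Shrotriya and Neykov (2022). Garg et al. (2023) found that coincidences within one source make the number of draws per source important for *testing* an average of discrete distributions, while in their setting one draw suffices for estimation. Here the number of draws matters for estimation itself.

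Several known ideas enter our proofs. The example uses a multivariate form of the secret sharing scheme of Shamir (1979), and Ben-David et al. (2023) also encode a distribution in a part of small mass. Theorem 3 is assembled in the manner of the slow rate results of Devroye (1983). Comparisons of sampling schemes with i.i.d. sampling can be found in Diaconis and Freedman (1980), Roos (2010) and Han and Niles-Weed (2024), and the last two articles use expansions around the mean similar to our Lemma 2. Further tools are credited where they are used.

As for notation, $z_+=\max\{z,0\}$, $g^{\otimes m}$ is the density of $m$ independent draws from $g$, and $\mathbb F_Q$ is the field with $Q$ elements. For a signed measure on a finite set, $\|\cdot\|$ is the $\ell_1$–norm. Unless stated otherwise, $c_0,c_1,\dots$ are positive constants which depend only on $p$ and $C$.

We state the results in Section 2, apply them in Section 3 and prove them in Section 4.

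## 2 Main results

### 2.1 An upper bound for all convex classes

**Theorem 1** *Let $p\in(0,1]$ and $C>0$. For every convex class $\mathcal F$ of densities, all $N,n\in\mathbb N$, $h\in[1/N,1]$ and $t\in[0,1]$,*
$$\rho_{N,n}(\mathcal F,t)\le c_1\cdot\left(R(\mathcal F,m_{N,n}(h))+h^p\right). \tag{6}$$
*If $p\ge1/(n+1)$, then $m_{N,n}(h)=Nhn$, so that (4) holds.*

The estimate applies nearly minimax i.i.d. estimates to random subsamples and combines the results. It depends on $\mathcal F$, $p$ and $C$, and we make no claim about its computational cost.

### 2.2 A matching lower bound

Our central result shows that (5) cannot be improved.

**Theorem 2** *Let $p\in(0,1]$, $C>0$, $N,n\in\mathbb N$ and $h\in[1/N,1]$, and assume $Nnh^{2p+1}\ge1$. There is a class $\mathcal F$, depending on these parameters, which is the convex hull of finitely many densities and satisfies*
$$\rho_{N,n}(\mathcal F,t)\ge c_2\cdot h^p\quad\text{for all }t\in[0,1] \tag{7}$$
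*and*
$$R(\mathcal F,m)\le c_3\cdot\left(h^p\sqrt{\frac{m_{N,n}(h)}{m}}+N^{-p}\right)\quad\text{for all }m\ge1. \tag{8}$$

**Remark 1.** Let $h$ be as in Theorem 2, let $1\le A\le1/h$, and apply the theorem with $Ah$ in place of $h$. Since $m_{N,n}(Ah)\le A\cdot m_{N,n}(h)$ and $N^{-p}\le h^p$, we obtain a convex class with
$$\rho_{N,n}(\mathcal F,t)\ge\frac{c_2A^p}{2c_3+1}\cdot\left(R\left(\mathcal F,A^{2p+1}m_{N,n}(h)\right)+h^p\right).$$
Hence, as $h\to0$, (6) fails with every constant if $m_{N,n}(h)$ is multiplied by a factor tending to infinity, however slowly. The assumption $Nnh^{2p+1}\ge1$ excludes only windows in which $h^p$ is below the parametric error $(Nhn)^{-1/2}$.

### 2.3 The critical exponent

Below $p=1/(n+1)$, the bound (4) fails even for a class which does not depend on $N$.

**Theorem 3** *Let $n\in\mathbb N$, $0<p<1/(n+1)$, $C>0$ and*
$$0<\kappa<\frac{p}{2p+1}\left(\frac1{n+1}-p\right),$$
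*and let $(a_N)$ be any positive sequence tending to zero. There is a convex class $\mathcal F$ such that, for infinitely many $N$,*
$$\inf_{1/N\le h\le1}\left(R(\mathcal F,Nhn)+h^p\right)\le N^{-\kappa}\qquad\text{and}\qquad\inf_{t\in[0,1]}\rho_{N,n}(\mathcal F,t)\ge a_N.$$

Theorems 1 and 3 together give the following dichotomy.

**Corollary 1** *Fix $n\in\mathbb N$, $p\in(0,1]$, $C>0$ and $t\in[0,1]$. Then*
$$\rho_{N,n}(\mathcal F,t)=O\left(\inf_{1/N\le h\le1}\left(R(\mathcal F,Nhn)+h^p\right)\right)\qquad(N\to\infty)$$
*holds for every convex class $\mathcal F$ if and only if $p\ge1/(n+1)$.*

**Remark 2.** The densities in Theorem 3 are bounded and Lipschitz continuous with absolute constants, and for them (3) implies pointwise Hölder continuity in time. Up to the value of the Hölder constant, the only assumption behind (2) which they violate is the common compact support.

### 2.4 Classes for which nothing is lost

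The class in Theorem 3 is very large. Our last result shows that this is unavoidable.

**Theorem 4** *Let $p\in(0,1]$ and $C>0$, and let $\mathcal F$ be a convex class with*
$$R(\mathcal F,m)=O\left((\log m)^{-2/p}\right)\qquad(m\to\infty). \tag{9}$$
*Then (4) holds for all $N,n\in\mathbb N$, $h\in[1/N,1]$ and $t\in[0,1]$, with a constant which depends only on $p$, $C$ and $\mathcal F$.*

## 3 Application to two examples

First, let $\mathcal F$ be any convex class with $R(m)=O(m^{-\alpha})$ for some $\alpha>0$. Theorem 4 with $h=\max\{1/N,(Nn)^{-\alpha/(\alpha+p)}\}$ gives
$$\rho_{N,n}(\mathcal F,t)=O\left((Nn)^{-\alpha p/(\alpha+p)}+N^{-p}\right).$$
For $\alpha=r/(2r+1)$ the first exponent is $pr/((2r+1)p+r)$, the one found by Bott, Felber and Kohler (2014). So this exponent is attainable for every convex class with the same i.i.d. rate.

Second, let $p=1/3$, and let $\mathcal G_N$ be the class of Theorem 2 for $n=1$ and $h=1$. Here $m_{N,1}(1)=N^{5/6}$. For $n=2$ we have $p=1/(n+1)$, so Theorem 1 applies with the full sample size. Taking $h=N^{-1/10}$ there and using (7) and (8), we get
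$$\rho_{N,1}(\mathcal G_N,t)\ge c_2,\qquad\rho_{N,2}(\mathcal G_N,t)=O(N^{-1/30}).$$
For these classes a second observation at each time point reduces the minimax risk from a constant to a negative power of $N$.

## 4 Proofs

### 4.1 Preliminaries to the proof of Theorem 1

If $\int u=1$ and $f$ is a density, then the density $u^*=u_+/\int u_+$ satisfies $u^*\le u_+$, and therefore
$$\|u^*-f\|=2\int(u^*-f)_+\le2\int(u-f)_+=\|u-f\|. \tag{10}$$
So it suffices to construct signed estimates with integral one.

**Lemma 1** *If $\mathcal F$ is convex and $0<m\le m'$, then $R(m)\le4\,(m'/m)\,R(m')$.*

**Proof.** Fix $g\in\mathcal F$ and set $\lambda=m/(2m')$. For $f\in\mathcal F$, generate a sample of size $\lfloor m'\rfloor$ from $(1-\lambda)g+\lambda f\in\mathcal F$ by tossing independent coins to choose between $g$ and $f$. By Markov's inequality, at most $m$ draws from $f$ are needed with probability at least $1/2$. Condition the coins on this event. Then the sample can be generated from $\lfloor m\rfloor$ draws from $f$, and the risk of any estimate $\hat f$ of the mixture is at most doubled. Now estimate $f$ by $g+(\hat f-g)/\lambda$ and use (10). □

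**Lemma 2** *Let $g,f_1,\dots,f_b$ be densities with $\|f_k-g\|\le\Delta$ for all $k$. Let $\sigma$ be a signed measure on $\{1,\dots,b\}^j$ whose total mass and whose marginals on at most $q$ coordinates vanish. Then*
$$\Big\|\sum_a\sigma(a)\,f_{a_1}\otimes\dots\otimes f_{a_j}\Big\|\le\|\sigma\|\binom j{q+1}\Delta^{q+1}.$$

**Proof.** Write $f_k=g+u_k$ and expand the product according to the set $T$ of positions at which a factor $u_{a_i}$ is chosen. Terms with $|T|\le q$ vanish after summation against $\sigma$. Group the other terms by the set $T_0$ of the $q+1$ smallest elements of $T$. The sum over one group is a product with factors $u_{a_i}$ for $i\in T_0$, $g$ for the other $i<\max T_0$, and $f_{a_i}$ for $i>\max T_0$. Its norm is at most $\Delta^{q+1}$. □

**Lemma 3** *For every $q\in\mathbb N$ there is $j_0$ with the following property. For $j\ge j_0$ there is a distribution $\beta_j$ on $\{s\in\{0,\dots,j\}:|s-j/2|\le j^{2/3}\}$ which has the same moments up to order $q+1$ as the binomial distribution $\mathrm{Bin}(j,1/2)$ and satisfies $\|\beta_j-\mathrm{Bin}(j,1/2)\|\le\exp(-j^{1/3})$.*

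**Proof.** Let $\ell_0,\dots,\ell_{q+1}$ be the Lagrange polynomials for the nodes $s_i=\lfloor j/2\rfloor+i$ $(i=0,\dots,q+1)$. For large $j$ they are bounded by $j^{q+1}$ on $\{0,\dots,j\}$. In the binomial distribution, replace each point mass $\delta_s$ with $|s-j/2|>j^{2/3}$ by $\sum_i\ell_i(s)\delta_{s_i}$. This preserves the integrals of polynomials of degree at most $q+1$. By Hoeffding's inequality the change has norm at most
$$\left(1+(q+2)j^{q+1}\right)\cdot2\exp(-2j^{1/3})\le\exp(-j^{1/3})$$
for large $j$. The binomial probabilities of the nodes are of order $j^{-1/2}$, so the new measure is nonnegative for large $j$. □

The next lemma extracts an almost i.i.d. sample from slowly varying sources.

**Lemma 4** *For every $q\in\mathbb N$ there is $c(q)\ge1$ with the following property. Suppose that $q$ observations are given from each of the densities $f_1,\dots,f_L$, all independent, and set*
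$$V=\sum_{k=1}^{L-1}\|f_{k+1}-f_k\|^{q+1}.$$
*For every integer $1\le m\le L/c(q)$ there is a random rule, depending only on $q$, $L$ and $m$, which selects $m$ of the observations such that their joint density $g$ satisfies*
$$\|g-\bar f^{\otimes m}\|\le c(q)\cdot(m/L)^{q+1}\cdot V$$
*for a convex combination $\bar f$ of $f_1,\dots,f_L$.*

**Proof.** In the *first step* we define the rule. Choose $A\ge5$ with $A^3\ge j_0$, set $J_l=(2^{l/3}+A)^3$, and fix a prime $b\ge J_0$. We require $c(q)\ge2b$. Let $d$ be maximal with $b2^d\le L$. Then $2^d\ge L/(2b)\ge m$.

We use the first $b2^d$ sources, and $\bar f$ is their average. Repeated halving arranges them in a binary tree whose nodes at height $l$ are blocks of $b2^l$ consecutive sources. The $m$ positions of the output are passed from the root to the leaves, in such a way that a node at height $l$ receives at most $J_l$ positions. This holds at the root because $m\le2^d$.

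Suppose that a node at height $l\ge1$ receives $j\le J_l$ positions. If $j\le J_{l-1}$, send them to its two children by independent fair coins. Otherwise draw $S$ from $\beta_j$, send a uniformly chosen subset of $S$ positions to the left child, and send the others to the right child. In the second case each child receives at most
$$j/2+j^{2/3}\le\left((j/2)^{1/3}+1\right)^3\le\left(2^{(l-1)/3}+2^{-1/3}A+1\right)^3\le J_{l-1}$$
positions.

A leaf receives $j\le b$ positions. Identify its sources with $\mathbb F_b$ and its positions with distinct elements of $\mathbb F_b$. Draw a uniformly distributed monic polynomial $\pi$ of degree $q$ over $\mathbb F_b$, and fill position $x$ with an unused observation from source $\pi(x)$. This is possible because $\pi$ takes each value at most $q$ times. By interpolation, the values of $\pi$ at up to $q$ distinct points are independent and uniform (cf. Joffe (1974)).

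In the *second step* we bound the error. At an inner node, the directions of any $q+1$ or fewer positions are independent fair coins. Indeed, given $S$, the probability of a prescribed pattern is a polynomial in $S$ of degree at most $q+1$. Consequently the number $j_B$ of positions which reach a node $B$ at height $l$ satisfies
$$\mathbf E\binom{j_B}{q+1}=\binom m{q+1}2^{-(d-l)(q+1)}\le(m2^{l-d})^{q+1}. \tag{11}$$
Moreover, the distribution of the whole vector of directions differs from the uniform distribution by at most $\theta_l=\exp(-2^{(l-1)/3})$ in norm. Set $\theta_0=2$.

Let $\bar f_B$ be the average of the densities in $B$, and let $\Delta_B$ be the sum of $\|f_{k+1}-f_k\|$ over $k,k+1\in B$. Let $D(B,j)$ be the $L_1$–distance between $\bar f_B^{\otimes j}$ and the density of the output when the rule is started at $B$ with $j$ positions. For a leaf, Lemma 2 gives $D(B,j)\le\theta_0\binom j{q+1}\Delta_B^{q+1}$.

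For an inner node with children $B'$ and $B''$, let $S$ denote the number of positions sent to $B'$. First replace the outputs of the children by i.i.d. samples from $\bar f_{B'}$ and $\bar f_{B''}$. Then replace the directions by independent fair coins, which yields $\bar f_B^{\otimes j}$. Lemma 2 applies to the second replacement, so
$$D(B,j)\le\mathbf E\{D(B',S)+D(B'',j-S)\}+\theta_l\binom j{q+1}\Delta_B^{q+1}.$$
By Hölder's inequality the sum of $\Delta_B^{q+1}$ over the nodes at height $l$ is at most $(b2^l)^qV$. Iterating the recursion and using (11), we obtain
$$\|g-\bar f^{\otimes m}\|\le\sum_{l=0}^d\theta_l(m2^{l-d})^{q+1}(b2^l)^qV\le\left(\frac{2bm}L\right)^{q+1}b^q\,V\sum_{l=0}^\infty\theta_l2^{l(2q+1)}.$$
The series converges, and the lemma follows. □

### 4.2 Proof of Theorem 1

Set $m^*=m_{N,n}(h)$, $\lambda=m^*/(Nhn)\le1$ and $q=\min\{n,\lceil1/p\rceil\}$. Choose $\lfloor Nh\rfloor$ consecutive time points within distance $h$ of $t$. From the sample at each of them form $\lfloor n/q\rfloor$ disjoint groups of $q$ observations. Regard these groups as sources, ordered by time. Their number $L$ satisfies $\lambda L\ge m^*/(4q)$.

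In the *first step* we construct estimates which are accurate with constant probability. For any run of consecutive sources, the quantity $V$ of Lemma 4 is at most $Nh(CN^{-p})^{q+1}$. Hence
$$\lambda^{q+1}V\le C^{q+1}.$$
For $q=n$ this follows from (5), and otherwise it follows from $p(q+1)\ge1$.

Choose $\gamma>0$, depending only on $p$ and $C$, with $\gamma c(q)\le1$ and $c(q)(\gamma C)^{q+1}\le1/64$. From a run of $L'$ sources, Lemma 4 selects $\lfloor\gamma\lambda L'\rfloor$ observations. Their distribution is within total variation distance $1/128$ of that of an i.i.d. sample from some $\bar f\in\mathcal F$ with $\|\bar f-f(\cdot,t)\|\le Ch^p$. If the selected sample is empty, this holds trivially with $\bar f=f(\cdot,t)$.

Apply to the selected sample an i.i.d. estimate with maximal risk at most $R(\gamma\lambda L')+h^p$. By Markov's inequality, with probability at least $63/64$ its distance to $f(\cdot,t)$ is at most
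$$128\left(R(\gamma\lambda L')+h^p\right)+Ch^p. \tag{12}$$

For $j\ge1$ let $L_j=\lfloor L2^{-j}/5\rfloor$. Either $L_j\ge L2^{-j}/10$, or $L_j=0$ and $\gamma\lambda L2^{-j}/10<1$. In both cases Lemma 1 gives
$$R(\gamma\lambda L_j)\le R\left(\frac{\gamma2^{-j}m^*}{40q}\right)\le\frac{160q}\gamma\,2^jR(m^*).$$
So for $L'=L_j$ the bound (12) is at most $2^j\epsilon$, where $\epsilon=c_4(R(m^*)+h^p)$.

In the *second step* we pass to the expected error. We use the median device of Nemirovsky and Yudin (1983) and a comparison of the type introduced by Lepskii (1990). Let $J\ge1$ be minimal with $2^J\epsilon\ge2$. Since $\sum_{j\ge1}(2j+1)2^{-j}=5$, we can reserve $2j+1$ runs of length $L_j$ for every $j\le J$, all disjoint.

Among the $2j+1$ resulting independent estimates, let $\hat f_j$ be the first one which is within $2^{j+1}\epsilon$ of at least $j+1$ of them. If there is none, take the first estimate. Call $j$ *good* if $\|\hat f_j-f(\cdot,t)\|\le3\cdot2^j\epsilon$. This holds whenever at least $j+1$ of the estimates have error at most $2^j\epsilon$. Thus
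$$\mathbf P\{j\text{ is not good}\}\le2^{2j+1}64^{-j-1}\le16^{-j},$$
and $J$ is always good.

Let $\hat\jmath$ be the smallest $j$ such that $\|\hat f_j-\hat f_i\|\le6\cdot2^i\epsilon$ for $i=j,\dots,J$. Let $j^*$ be the smallest $j$ such that $j,\dots,J$ are all good. Then $\hat\jmath\le j^*$, and hence $\|\hat f_{\hat\jmath}-f(\cdot,t)\|\le9\cdot2^{j^*}\epsilon$. Since $\mathbf P\{j^*=j\}\le16^{1-j}$, we conclude that
$$\mathbf E\|\hat f_{\hat\jmath}-f(\cdot,t)\|\le9\epsilon\sum_{j\ge1}2^j16^{1-j}\le21\epsilon.$$
This proves (6). If $p\ge1/(n+1)$, then $N^p\ge(Nh)^{1/(n+1)}$, which gives the last assertion. □

### 4.3 Proof of Theorem 2

We construct distributions on a finite alphabet. Fix a smooth density $\psi$ with support in $(0,1)$, number the letters by integers, and identify a distribution $P$ with the density $\sum_zP(z)\psi(x-z)$. This map is affine and isometric. An observation from the density can be generated from a letter, and it determines the letter.

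Set
$$c_0=\frac{\min\{C,1\}}5,\qquad a=c_0h^p,\qquad L=\lceil2Nh\rceil\le3Nh,\qquad\varphi(u)=\left(1-\frac{|u-t|}h\right)_+.$$
Then $|\varphi(u)-\varphi(v)|\le(|u-v|/h)^p$. The indices $k$ with $\varphi(t_k)>0$ are consecutive, and there are at most $L$ of them. The classes below do not depend on $t$.

We use the usual two–point bound. If two distributions of the data have Kullback–Leibler divergence at most $1/2$, their total variation distance is at most $1/2$ by Pinsker's inequality. If the two targets have distance $\Delta$, the mean of the two risks of any estimate is then at least $\Delta/4$.

**Case 1: $m_{N,n}(h)=Nhn$.** This case is a standard hypercube argument, as in Mazzetto and Upfal (2023). Let $d=\lceil2Nnh^{2p+1}\rceil\le3Nnh^{2p+1}$, and let $\mathcal F$ consist of the distributions
$$P_\theta(i,\pm)=\frac{1\pm a\theta_i}{2d}\qquad(i=1,\dots,d),$$
where $\theta\in[-1,1]^d$. The empirical distribution has risk at most $\sqrt{2d/\lfloor m\rfloor}$, which gives (8).

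For $\theta\in\{-1,1\}^d$ the path $u\mapsto P_{\varphi(u)\theta}$ satisfies (3). Changing one sign affects at most $nL$ observations, each with $\chi^2$–divergence at most $4a^2/(d(1-a))\le5a^2/d$. So the Kullback–Leibler divergence is at most $5nLa^2/d\le1/2$. The target changes by $2a/d$ on the two letters concerned. Averaging over $\theta$ and summing the two–point bounds over $i$, we get $\rho_{N,n}(\mathcal F,t)\ge a/2$.

**Case 2: $m_{N,n}(h)<Nhn$.** Now $n+1<1/p$, so constants may depend on $n$. Set
$$\eta=c_0N^{-p}\le a\qquad\text{and}\qquad m_0=\frac{L^{n/(n+1)}}\eta\le\frac3{c_0}\,m_{N,n}(h).$$

In the *first step* we define the class. Let $Q$ be a large prime. Let $\mathcal S$ be the set of polynomials over $\mathbb F_Q$ in $x_1,\dots,x_L$ which have degree at most $n$ in each variable. A *share* of $s\in\mathcal S$ is a triple
$$(k,\;y,\;s|_{x_k=y})\qquad(k\in\{1,\dots,L\},\ y\in\mathbb F_Q),$$
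and $k$ is its *label*. A nonzero polynomial of degree at most $n$ over an integral domain has at most $n$ roots. Hence
$$\text{two different elements of }\mathcal S\text{ have at most }n\text{ common shares with a given label.} \tag{13}$$

The alphabet consists of the cube $\{-1,1\}^{\mathcal S}$, all shares, and one further letter $*$. Let $U$ be the uniform distribution on the cube, $U_s$ the uniform distribution on $\{\xi:\xi_s=1\}$, and $K_{s,k}$ the uniform distribution on the $Q$ shares of $s$ with label $k$. The density of $U_s$ with respect to $U$ is $1+\xi_s$, so $\|U_s-U\|=\|U_s-U_{s'}\|=1$ for $s\ne s'$. Let $\mathcal F$ be the convex hull of
$$P_0=(1-\eta)U+\eta\delta_*\qquad\text{and}\qquad P_{s,k}=(1-\eta)\left((1-a)U+aU_s\right)+\eta K_{s,k},$$
where $s\in\mathcal S$ and $k=1,\dots,L$.

In the *second step* we prove (7). Read labels modulo $L$. Let $P_s(u)$ be the piecewise linear path with $P_s(k/N)=P_{s,k}$ for $k=0,\dots,N$, and set
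$$f_s(\cdot,u)=(1-\varphi(u))P_0+\varphi(u)P_s(u).$$
We have $\|P_s(u)-P_0\|\le a+2\eta\le3a$ and
$$\|P_s(u)-P_s(v)\|\le2\eta\min\{1,N|u-v|\}\le2c_0|u-v|^p.$$
So $f_s$ satisfies (3) with constant $5c_0\le C$. Looking only at the cube, we see that
$$\|f_s(\cdot,t)-f_{s'}(\cdot,t)\|\ge(1-\eta)a\ge4a/5\qquad(s\ne s'). \tag{14}$$

Let $s$ be uniformly distributed on $\mathcal S$. Give the statistician $n$ independent draws from each of $K_{s,1},\dots,K_{s,L}$ and $nL$ independent draws $\xi^{(i)}$ from $U_s$. The time points with $\varphi(t_k)>0$ have different labels, so the data (1) can be generated from these draws without knowing $s$. It suffices to bound the Bayes risk in this larger experiment.

Its likelihood is constant where it is positive. So the posterior distribution is uniform on the set $T$ of those $s'$ which have all the observed shares and satisfy $\xi^{(i)}_{s'}=1$ for all $i$. Let $y_{k,1},\dots,y_{k,n}$ be the observed values of $y$ with label $k$, and consider the nonzero polynomial
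$$v=\prod_{k=1}^L\prod_{i=1}^n(x_k-y_{k,i})\in\mathcal S.$$
The $Q-1$ polynomials $s+cv$ with $c\in\mathbb F_Q\setminus\{0\}$ have all the observed shares. Given $s$ and the shares, the signs $\xi^{(i)}_{s+cv}$ are independent and uniform. For $Q>2^{nL}$ it follows that
$$\mathbf P\{|T|\ge2\}\ge1-(1-2^{-nL})^{Q-1}\ge1/2.$$
If $|T|\ge2$, the posterior risk of any estimate is at least $2a/5$, by (14) and the triangle inequality. Hence $\rho_{N,n}(\mathcal F,t)\ge a/5$.

In the *third step* we bound a waiting time under i.i.d. sampling. An element of $\mathcal F$ can be written as
$$P=\Big(1-\sum_{s,k}w_{s,k}\Big)P_0+\sum_{s,k}w_{s,k}P_{s,k}.$$
Set $w_s=\sum_kw_{s,k}$, so that $\sum_sw_s\le1$. Generate an infinite i.i.d. sequence from $P$ through this representation. Each observation is drawn from the component $K_{s,k}$ with probability $\eta w_{s,k}$. For $w_s>0$, let $\tau_s$ be the first index by which $n+1$ observations have been drawn from $K_{s,k}$ for one and the same $k$. We claim that
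$$\mathbf E\tau_s\le c_5\,m_0/w_s. \tag{15}$$
For equal weights this is the generalized birthday problem of Klamkin and Newman (1967).

The function $\Phi(x)=x-\log\sum_{i=0}^nx^i/i!$ is minus the logarithm of the probability that a Poisson variable with mean $x$ is at most $n$. It vanishes at zero and is convex, because $\Phi'(x)=(x^n/n!)/\sum_{i\le n}x^i/i!$ is increasing. Let the observations arrive at the jumps of a Poisson process with rate one. The draws from different components then form independent Poisson processes. By Wald's identity and Jensen's inequality,
$$\mathbf E\tau_s=\int_0^\infty\exp\Big(-\sum_{k=1}^L\Phi(u\eta w_{s,k})\Big)du\le\frac L{\eta w_s}\int_0^\infty e^{-L\Phi(x)}dx.$$
Put $x_0=L^{-1/(n+1)}\le1$. Then
$$L\Phi(x_0)\ge Le^{-x_0}\frac{x_0^{n+1}}{(n+1)!}\ge\frac1{e(n+1)!},$$
and $\Phi(x)\ge\Phi(x_0)\,x/x_0$ for $x\ge x_0$. So the last integral is at most $x_0(1+e(n+1)!)$, which proves (15).

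In the *fourth step* we prove (8). For $m<2$ use the constant estimate $P_0$. By monotonicity of $R$ it remains to treat $2\le m\le2N^2m_{N,n}(h)$, since at the upper end the first term in the bracket of (8) is at most $N^{-p}$. Split the sample into two parts of size $l=\lfloor m/2\rfloor$.

Call $s$ a *candidate* if the first part contains $n+1$ different shares of $s$ with the same label. By (13) there are at most $l^{n+1}$ candidates. For a candidate $s$, let $\hat w_s$ be the number of observations in the second part which are shares of $s$, divided by $\eta l$. For all other $s$ set $\hat w_s=0$.

On the cube, $P$ has the density $(1-\eta)(1+a\sum_sw_s\xi_s)$ with respect to $U$. Estimate it by inserting $\hat w_s$, and put the remaining mass $\eta$ on $*$. The functions $\xi_s$ are orthonormal under $U$. So after the correction (10) the error is at most
$$\min\Big\{2,\;a\Big(\sum_s(\hat w_s-w_s)^2\Big)^{1/2}+2\eta\Big\}.$$

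Let $E$ be the event that two shares in the first part have the same value $y$, or that an observation in the second part is drawn from some $K_{s',k}$ and is a share of a candidate $s\ne s'$. By (13), $\mathbf P(E)\le(l^2+nl^{n+2})/Q$. We choose $Q$ so large that this is at most $\eta$ for all $m$ under consideration.

Let $Z_s$ be the number of observations in the second part drawn from $K_{s,1},\dots,K_{s,L}$. It has the distribution $\mathrm{Bin}(l,\eta w_s)$. Outside $E$, every $s$ with $\tau_s\le l$ is a candidate, and $\hat w_s=Z_s/(\eta l)$ for all candidates. Hence, outside $E$,
$$\sum_s(\hat w_s-w_s)^2\le\sum_s\Big(\frac{Z_s}{\eta l}-w_s\Big)^2+\sum_{s:\,w_s>0}w_s^2\,\mathbf 1_{\{\tau_s>l\}}.$$
By (15) and Markov's inequality, the right–hand side has expectation at most $1/(\eta l)+c_5m_0/l\le(1+c_5)m_0/l$. Thus
$$R(\mathcal F,m)\le a\sqrt{(1+c_5)m_0/l}+4\eta,$$
which implies (8). □

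### 4.4 Proof of Theorem 3

Let $\mathcal G_N$ be the class of Theorem 2 for $h=1$. Set $\Delta=1/(n+1)-p$ and $h_N=N^{-\Delta/(2p+1)}\in[1/N,1]$. Then
$$1\le m_{N,n}(1)=nN^{1-\Delta}=Nh_Nn\cdot h_N^{2p}. \tag{16}$$
We choose $N_1<N_2<\dots$ recursively, and set $\pi_1=1/2$, $\pi_{i+1}=\min\{\pi_i/2,1/N_i\}$ and $\pi_0=1-\sum_{i\ge1}\pi_i$. Translate the classes $\mathcal G_{N_i}$ by integers, so that they live on disjoint intervals which do not meet $(0,1)$. Define the convex class
$$\mathcal F=\Big\{\pi_0\psi+\sum_{i\ge1}\pi_ig_i:\ g_i\in\mathcal G_{N_i}\Big\}.$$

Fix $g_l$ for $l\ne i$, and let $g_i$ follow a path satisfying (3). The data for the mixture can be generated from the data for this path. An estimate $\hat f$ of the mixture yields the estimate $(\hat f-\pi_0\psi-\sum_{l\ne i}\pi_lg_l)/\pi_i$ of $g_i$. So (7) and (10) give $\rho_{N_i,n}(\mathcal F,t)\ge c_2\pi_i$ for all $t$.

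Next consider an i.i.d. sample of size $m=\lfloor N_ih_{N_i}n\rfloor$. Estimate each $g_l$ with $l\le i$ from the observations in its interval. By Chebyshev's inequality their number is below $\pi_lm/2$ with probability at most $4/(\pi_lm)$. Since $\sum_{l>i}\pi_l\le2/N_i$,
$$R(\mathcal F,m)\le\sum_{l=1}^i\left(\pi_lR(\mathcal G_{N_l},\pi_lm/2)+\frac8m\right)+\frac4{N_i}.$$
The terms with $l<i$ are $O(m^{-1/2})$ as $N_i\to\infty$, because their alphabets are finite and already fixed. For $l=i$ we use (8). By (16) it follows that, for all large $N_i$,
$$R(\mathcal F,m)+h_{N_i}^p\le A_i\,h_{N_i}^p,$$
where $A_i$ does not depend on $N_i,N_{i+1},\dots$. As $\kappa<p\Delta/(2p+1)$, we can choose $N_i$ so large that this is at most $N_i^{-\kappa}$ and that $a_{N_i}\le c_2\pi_i$. □

### 4.5 Preliminaries to the proof of Theorem 4

**Lemma 5** *Let $\mathcal F$ be convex, $M\in\mathbb N$ and $\gamma\in(0,1/2]$ with $R(M)\le\gamma$. There is a density $\nu$ such that every $f\in\mathcal F$ is within $L_1$–distance $4\gamma$ of a density $f'\le(4M/\gamma)\,\nu$.*

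**Proof.** Let $g_1,\dots,g_D\in\mathcal F$ and $G=\max_ig_i$. Choose a partition $A_1,\dots,A_D$ of $\mathbb R$ with $G=g_i$ on $A_i$. Draw $I_1,\dots,I_{2M}$ independently and uniformly from $\{1,\dots,D\}$, and let $f\in\mathcal F$ be the average of the $g_{I_l}$. Generate $M$ observations from $f$ by choosing a random index $l$ for each of them.

Let $B$ be the union of the sets $A_{I_l}$ over the first $M$ indices $l$ which were not chosen. These $I_l$ are uniform and independent of the observations. So for every estimate $\hat f$,
$$\mathbf E\|\hat f-f\|\ge2\,\mathbf E\int_B(f-\hat f)\ge2\left(\frac1{2D}\int G-\frac MD\right).$$
Hence $\int G\le D\gamma+2M$.

Now choose $g_1,g_2,\dots$ successively, as long as $\int G$ can be increased by more than $2\gamma$. After $D$ steps we have $2\gamma D\le\int G\le D\gamma+2M$, so the process stops with $D\le2M/\gamma$. Then $1\le\int G\le2M/\gamma$, and $\int(f-G)_+\le2\gamma$ for all $f\in\mathcal F$. Take $\nu=G/\int G$ and $f'=\min\{f,G\}+\nu\int(f-G)_+\le2G$. □

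The next lemma is a penalized version of the minimum distance estimate (cf. Yatracos (1985), Devroye and Lugosi (2001) and Biau and Devroye (2005)). We include the short proof.

**Lemma 6** *Let $g_1,g_2,\dots$ be densities. From $L$ independent observations whose densities have the average $\tilde f$, one can select an index $\hat\imath$ such that, for every $i$,*
$$\mathbf E\|g_{\hat\imath}-\tilde f\|\le3\|g_i-\tilde f\|+4\sqrt{(\log i)/L}+11/\sqrt L.$$

**Proof.** Let $\mu$ be the empirical measure and $\epsilon_i=\sqrt{(\log i)/L}$. For $i\le j$ set $A_{ij}=A_{ji}=\{g_i>g_j\}$. Define
$$\Delta_i=\sup_j\Big(\Big|\int_{A_{ij}}g_i-\mu(A_{ij})\Big|-\epsilon_j\Big)\ge0,$$
and let $\hat\imath$ minimize $\Delta_i+\epsilon_i$. By Scheffé's identity,
$$\tfrac12\|g_{\hat\imath}-g_i\|\le\Delta_{\hat\imath}+\epsilon_i+\Delta_i+\epsilon_{\hat\imath}\le2(\Delta_i+\epsilon_i).$$
Furthermore $\Delta_i\le\frac12\|g_i-\tilde f\|+W_i$, where $W_i$ is defined like $\Delta_i$ with the integrand $g_i$ replaced by $\tilde f$. Hoeffding's inequality gives $\mathbf P\{W_i>u\}\le\sum_j2j^{-2}e^{-2Lu^2}\le4e^{-2Lu^2}$ for $u>0$. Hence $4\,\mathbf EW_i\le11/\sqrt L$. □

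### 4.6 Proof of Theorem 4

In this proof $c$ denotes constants which may also depend on $\mathcal F$. By Theorem 1 we may assume $n+1<1/p$, and in particular $p<1/2$.

We may also assume that $\mathcal F$ contains two different densities $g$ and $g'$. Their mixtures with weights $1/2+1/(4\sqrt m)$ and $1/2$ have $\chi^2$–divergence at most $1/(4m)$. So the two–point bound gives
$$R(m)\ge\|g-g'\|/(16\sqrt m)\qquad(m\ge1). \tag{17}$$
Hence (4) is trivial for bounded $Nh$, and we may assume that $L=\lfloor Nh/2\rfloor$ is large. Choose two disjoint runs of $L$ consecutive time points within distance $h$ of $t$, and keep one observation per time point. The first run produces candidates, and the second one selects among them.

By (9), Lemma 5 applies with $M=\lceil\exp(L^p)\rceil$ and $\gamma=AL^{-2}$ for some constant $A\ge1$. Then $\Gamma=4M/\gamma$ satisfies $\log\Gamma\le cL^p$.

In the *first step* we couple a subsample to an i.i.d. sample. Form $u=\lfloor L/b\rfloor$ disjoint blocks of $b=\lceil12\log L\rceil$ consecutive time points in the first run. Assign $m=\lfloor ub/2\rfloor$ positions independently and uniformly to the blocks. By Chernoff's bound, some block receives more than $b$ positions with probability at most $ue^{-b/6}\le1/L$. In this case we output a fixed density, which adds at most $2/L$ to the risk. Expectations below are restricted to the complementary event.

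If the block $B$ receives $j$ positions, fill them by sampling without replacement from its observations. Call the result $Y_B$ and its density $Q_B$. Let $\bar f_B\in\mathcal F$ be the average density of the block, let $\bar f'_B$ be its approximation from Lemma 5, and set $P_B=(\bar f'_B)^{\otimes j}$. Lemma 2 with $q=1$ and the inequality $N^{-p}\le(h/L)^p$ give
$$\|Q_B-P_B\|\le\tau:=b^4C^2(h/L)^{2p}+4b\gamma.$$
For large $L$ we have $L^{-2}\le\tau\le1$.

Choose a nonnegative function $\mu_B\le\min\{P_B,Q_B\}$ with integral $1-\tau$. Using it as the common part, we couple $Y_B$ to a vector $Z_B$ with density $P_B$, independently for different blocks. This yields a random set $S$ of blocks with the following properties:

- Each block belongs to $S$ with probability $\tau$.
- $Z_B=Y_B$ for $B\notin S$.
- Given $Y$ and $S$, the vectors $Z_B$ with $B\in S$ are independent, with densities $(P_B-\mu_B)/\tau\le L^2\Gamma^b\nu^{\otimes j}$.

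If the blocks of $Z$ are drawn from the densities $P_B$ also on the excluded event, then $Z$ is an i.i.d. sample from the average of the $\bar f'_B$. This average is within $4\gamma$ of the average $\bar f\in\mathcal F$ of the $\bar f_B$. Let $\hat f$ be an i.i.d. estimate with maximal risk at most $R(m)+h^p$. Then
$$\mathbf E\|\hat f(Z)-\bar f\|\le R(m)+h^p+4\gamma m. \tag{18}$$

In the *second step* we guess the unobserved vector $Z$. Given the assignment and $Y$, generate independent vectors $Z^{(1)},Z^{(2)},\dots$ as follows. Independently for each block, keep $Y_B$ with probability $1-1/L$, and otherwise replace it by a draw from $\nu^{\otimes j}$. Since $(1-1/L)^u\ge1/4$, the conditional distribution of $Z$ given the assignment, $Y$ and $S$ is at most
$$\Lambda=4(L^3\Gamma^b)^{|S|}$$
times that of $Z^{(1)}$.

By rejection sampling there is a random index $I$, with conditional mean $\Lambda$, such that $Z^{(I)}$ has the conditional distribution of $Z$. This index is independent of the second run and is used only in the analysis. By Jensen's inequality,
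$$\frac{\mathbf E\log I}L\le\frac{\log4+u\tau(3\log L+b\log\Gamma)}L\le c\left(\frac1L+\tau L^p\right)\le c\left(\frac1L+h^{2p}\right). \tag{19}$$

Finally, apply Lemma 6 to the candidates $g_i=\hat f(Z^{(i)})$ and the second run, conditionally on everything else, and use its bound with $i=I$. Both $\bar f$ and $\tilde f$ are within $Ch^p$ of $f(\cdot,t)$. So (18) and (19) give
$$\rho_{N,n}(\mathcal F,t)\le c\left(R(m)+h^p+L^{-1/2}\right).$$
By (17) we have $L^{-1/2}\le cR(m)$. Since $m\le Nhn\le cm$, Lemma 1 gives $R(m)\le cR(Nhn)$, and (4) follows. □

## References

[1] Barve, R. D. and Long, P. M. (1997). On the complexity of learning from drifting distributions. *Information and Computation*, **138**, pp. 170–193.

[2] Ben-David, S., Bie, A., Kamath, G. and Lechner, T. (2023). Distribution learnability and robustness. *Advances in Neural Information Processing Systems*, **36**.

[3] Biau, G. and Devroye, L. (2005). Density estimation by the penalized combinatorial method. *Journal of Multivariate Analysis*, **94**, pp. 196–208.

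[4] Bott, A.-K., Felber, T. and Kohler, M. (2014). Estimation of a time–dependent density. Preprint, Technische Universität Darmstadt.

[5] Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **62**, pp. 475–483.

[6] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The L1 View.* Wiley, New York.

[7] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

[8] Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *The Annals of Probability*, **8**, pp. 745–764.

[9] Garg, S., Pabbaraju, C., Shiragur, K. and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv:2311.11194.

[10] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

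[11] Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *The Annals of Probability*, **2**, pp. 161–162.

[12] Klamkin, M. S. and Newman, D. J. (1967). Extensions of the birthday surprise. *Journal of Combinatorial Theory*, **3**, pp. 279–282.

[13] Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, **35**, pp. 454–466.

[14] Li, M., Neykov, M. and Balakrishnan, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics*, **16**. arXiv:2103.07095.

[15] Mazzetto, A. (2024). An improved algorithm for learning drifting discrete distributions. arXiv:2403.05446.

[16] Mazzetto, A. and Upfal, E. (2023). Nonparametric density estimation under distribution drift. *Proceedings of the 40th International Conference on Machine Learning.* arXiv:2302.02460.

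[17] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

[18] Roos, B. (2010). Closeness of convolutions of probability measures. *Bernoulli*, **16**, pp. 23–50.

[19] Shamir, A. (1979). How to share a secret. *Communications of the ACM*, **22**, pp. 612–613.

[20] Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

[21] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, **13**, pp. 768–774.
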